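\documentclass[11pt,a4paper]{article}
\usepackage[top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage{sectsty}
\allsectionsfont{\centering\normalfont\scshape}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\C{\boldsymbol{C}}
\def\CRP{\mathrm{CRP}}
\def\DP{\mathrm{DP}}
\def\TV{\mathrm{TV}}
\def\KL{\mathrm{KL}}
\def\vol{\mathrm{vol}}
\def\one{\mathbf{1}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cV{\mathcal{V}}
\def\bg{\bar\gamma}

\title{Sharp Rates of Dependence for Product Centered Dirichlet Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
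\maketitle

\begin{abstract}
The product centered Dirichlet process of Dombowsky and Dunson generates $V$ dependent clusterings of $n$ objects, with dependence governed by one parameter $\rho$. Their joint distribution is known as a sum with exponentially many terms, and the strength of dependence has been quantified through the expected Rand index, which involves only two objects at a time. In this article we determine the dependence of the full joint distribution. We show that the sum is \#P-hard to evaluate, and we obtain a summation-free asymptotic form for it throughout the transition to independence. The transition occurs at $\rho\asymp s_n$, where $s_n$ is an explicit multiple of $n(\log n)^{V/2}$. The total variation distance from independent Chinese restaurant processes is asymptotic to $2\Phi\{s_n/(2\rho)\}-1$, with relative error tending to zero uniformly over all $\rho>0$. We also find the mutual information between the clusterings, including its leading constant, whenever $n$ and $\rho$ diverge, with no restriction on their relative rates.
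\end{abstract}

\section{Introduction}\label{sec:intro}

When several kinds of measurement are taken on the same objects, each kind, or \emph{view}, may suggest its own grouping. A Bayesian analysis then needs a joint prior for several partitions of $[n]=\{1,\dots,n\}$. Such priors usually contain a parameter that moves the model toward independent partitions. To choose this parameter, or to interpret an estimate of it, one must know how much dependence a given value produces at a given sample size.

We answer this question for the product centered Dirichlet process (PCDP) of \citet{DD}. With $V\ge2$ views and non-atomic base measures $H_v$, their model is
\begin{equation}\label{eq:pcdp}
\theta_1,\dots,\theta_n\mid P\overset{iid}{\sim}P,\qquad P\mid Q_1,\dots,Q_V\sim\DP(\rho,Q_1\times\dots\times Q_V),\qquad Q_v\overset{ind}{\sim}\DP(\gamma_v,H_v).
\end{equation}
Ties in the $v$th coordinate define a partition $C_v$. The law of $\C=(C_1,\dots,C_V)$ is called CLustering with Independence Centring (CLIC), and we denote it by $\pi_\rho$. We write $\pi_\infty$ for the law of independent Chinese restaurant process partitions, $C_v\sim\CRP(\gamma_v)$.

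Dombowsky and Dunson prove two main results about $\pi_\rho$ when $V=2$. Their Theorem 2 expresses its probability mass function, the marginally exchangeable partition probability function (MEPPF), as a sum over latent contingency tables. Their Theorem 3 concerns the Rand index, the proportion of pairs of objects on which $C_1$ and $C_2$ agree. It states that the expected Rand index (ERI) is
\begin{equation}\label{eq:eri}
\tau_{12}=\tau_{12}^0+\frac{1-\tau_{12}^0}{\rho+1},
\end{equation}
where $\tau^0_{12}$ is the value under $\pi_\infty$.

By exchangeability, \eqref{eq:eri} is a statement about two objects. It implies that the total variation distance $\TV(\pi_\rho,\pi_\infty)$ is at least $(1-\tau_{12}^0)/(\rho+1)$, while an elementary coupling bounds the distance by $\binom n2/(\rho+1)$. These bounds leave the onset of independence anywhere between $\rho\asymp1$ and $\rho\asymp n^2$. We close this gap, including the constant. Put $\bg=\gamma_1\cdots\gamma_V$ and let $\Phi$ be the standard normal distribution function. We show that, uniformly over $\rho>0$,
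\begin{equation}\label{eq:sn}
\TV(\pi_\rho,\pi_\infty)\sim2\Phi\Big(\frac{s_n}{2\rho}\Big)-1,\qquad\text{where}\quad s_n=n\Big\{\frac{\bg\,(\log n)^V}{2\cdot V!}\Big\}^{1/2}.
\end{equation}
This follows from an asymptotic evaluation of the MEPPF that contains no latent sum. We also compute the mutual information between the partitions, which continues to measure dependence where total variation is close to one.

To our knowledge, the two theorems of \citet{DD} are the strongest earlier results on the joint law $\pi_\rho$. Related work on dependent partitions also measures dependence by the ERI or by other pairwise probabilities \citep{Page,Franzolini,Giampino}. Each marginal of $\pi_\rho$ comes from a hierarchical Dirichlet process \citep{Teh}, for which partition probabilities \citep{Camerlenghi,Bassetti} and limit theorems for the homozygosity and the number of clusters \citep{FP,FFP} are known. \citet{Catalano} measure the dependence of random measures by a distance between laws, and \citet{Gao} test the independence of two clusterings in finite mixtures.

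Our proofs use several classical ideas. Dependence in a contingency table was modeled as overdispersion by \citet{DE}. The score for multinomial overdispersion is due to \citet{PW}, and normal limits for chi-squared statistics with many cells go back to work such as \citet{Morris}. For sampling without replacement from an urn with finitely many colors, the distance to independent sampling was bounded by \citet{Stam}, \citet{DF} and \citet{JGK}. The effect of lost information on Gaussian likelihood expansions was studied by \citet{LY}. In our setting there are infinitely many cells, and their probabilities are random and unobserved. The main work is to identify which cells carry information about $\rho$, and to show that this information survives when only the partitions are recorded.

Section \ref{sec:pcdp} recalls the structure of the PCDP and shows that exact evaluation of the MEPPF is hard. Section \ref{sec:clic} contains the main theorems, and Section \ref{sec:disc} discusses their scope. All proofs are in the Supplementary Material at the end of the article.

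\section{Product Centered Dirichlet Processes}\label{sec:pcdp}

\subsection{Tables and Labels}

Throughout, $V$ and $\gamma_1,\dots,\gamma_V>0$ are fixed. Let $(q_{vj})_{j\ge1}$ be the stick-breaking weights of $Q_v$ \citep{Sethuraman}, and write $q$ for the collection of all of them. We call $(v,j)$ a \emph{component} and $k=(k_1,\dots,k_V)\in\mathbb N^V$ a \emph{cell}. The weight of a cell is $q_k=\prod_vq_{vk_v}$.

Model \eqref{eq:pcdp} can be sampled as follows. Seat the objects at \emph{tables} according to a partition $\sigma\sim\CRP(\rho)$ independent of $q$. Give each table an independent cell drawn from $(q_k)$, and let the \emph{label} $c_i$ be the cell of the table of object $i$. Then $C_v$ groups the objects by the $v$th coordinate of their labels. We write $\PP_\rho$ for the law of this construction, and $\PP_\infty$ for the version in which every object sits alone. Let $N_{ik}$ be the number of the first $i$ objects with label $k$.

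We use four standard facts \citep{Ferguson,BM,Pitman96,Pitman06}.
\begin{enumerate}[(F1)]
\item Given $q$, the labels follow a P\'olya urn: $\PP_\rho(c_{i+1}=k\mid q,c_1,\dots,c_i)=w_{ik}:=(\rho q_k+N_{ik})/(\rho+i)$.
\item Given $q$ and the labels, the tables within the cells are independent $\CRP(\rho q_k)$ partitions.
\item Under $\PP_\infty$ and given $\C$, the weights of the components occupied by the $K_v$ blocks of $C_v$, followed by the remaining mass, are $\mathrm{Dir}(n_{v1},\dots,n_{vK_v},\gamma_v)$, independently over $v$. Here $n_{vj}$ are the block sizes.
\item For $f\ge0$, $\E\sum_jf(q_{vj})=\gamma_v\int_0^1f(x)x^{-1}(1-x)^{\gamma_v-1}dx$.
\end{enumerate}
Facts (F1) and (F2) remain true if cells are merged into classes by a rule depending on $q$, with each class receiving the total weight of its cells.

\subsection{Exact Partition Probabilities}

Write $(x)^{(r)}=x(x+1)\cdots(x+r-1)$. A partition of $[n]$ with block sizes $n_1,\dots,n_K$ has probability $\pi^{\CRP}(\cdot\mid\gamma)=\gamma^K\prod_j(n_j-1)!/(\gamma)^{(n)}$ under $\CRP(\gamma)$. Conditioning on the tables gives
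\begin{equation}\label{eq:meppf}
\pi_\rho(\C)=\sum_\sigma\pi^{\CRP}(\sigma\mid\rho)\prod_{v=1}^V\pi^{\CRP}(C_v/\sigma\mid\gamma_v),
\end{equation}
where $\sigma$ ranges over the common refinements of $C_1,\dots,C_V$, and $C_v/\sigma$ is the induced partition of the tables. For $V=2$, collecting terms by the number of tables in each cell gives Theorem 2 of \citet{DD}. With a single view, the sum can be computed in polynomial time by multiplying one polynomial for each block. With two views this is impossible unless $\mathrm{FP}=\#\mathrm P$.

\begin{prop}\label{prop:hard}
Fix positive rational numbers $\rho,\gamma_1,\gamma_2$. Computing $\pi_\rho(C_1,C_2)$ from the two partitions is \#P-hard under polynomial-time Turing reductions.
\end{prop}

A tractable general expression for the MEPPF must therefore be approximate, under the same complexity assumption.

\section{Dependence under Independence Centring}\label{sec:clic}

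\subsection{The Joint Partition Distribution}

Let $(n_k)$ be the contingency array of $\C$, with margins $n_{vj}$, and define
\begin{equation}\label{eq:T}
T_n(\C)=\sum_{k:\,n_k\ge2}\binom{n_k}{2}\prod_{v=1}^V\frac{n-1+\gamma_v}{n_{vk_v}-1}-\binom n2 .
\end{equation}
This statistic counts the pairs that are together in every view, with more weight on pairs in small blocks. It has at most $n/2$ summands. When $n=2$, equation \eqref{eq:meppf} reads $\pi_\rho=\pi_\infty\{1+T_2/(\rho+1)\}$, which yields the ERI formula \eqref{eq:eri}. Our first theorem shows that the same statistic determines the MEPPF in large samples.

\begin{theorem}\label{thm:meppf}
Let $V\ge2$. Under $\pi_\infty$, $T_n/s_n\overset{d}{\to}\mathcal N(0,1)$. If $\rho=\rho_n$ is such that $t=s_n/\rho$ is bounded, then
\begin{equation}\label{eq:lan}
\pi_\rho(\C)=\Big\{\prod_{v=1}^V\pi^{\CRP}(C_v\mid\gamma_v)\Big\}\exp\Big\{\frac{T_n(\C)}{\rho}-\frac{s_n^2}{2\rho^2}+o_p(t)\Big\},
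\end{equation}
both for $\C\sim\pi_\infty$ and for $\C\sim\pi_\rho$. Under $\pi_\rho$, $T_n/s_n-t\overset{d}{\to}\mathcal N(0,1)$.
\end{theorem}

The remainder is small relative to $t$, so \eqref{eq:lan} is informative however fast $\rho$ grows. It gives an explicit Bayes factor for $\pi_\rho$ against independence. The test that rejects when $T_n>s_nz_\alpha$, with $z_\alpha=\Phi^{-1}(1-\alpha)$, has limiting size $\alpha$ and power $\Phi(t-z_\alpha)+o(1)$. By \eqref{eq:lan} and the Neyman--Pearson lemma, no test of that size has greater limiting power.

To prove the theorem, we first expand the likelihood as though $q$ were observed, after merging all cells of weight less than $1/s_n$. We then show that the resulting score can be recovered from the partitions.

\subsection{Distance from Independence}

The next result passes from the mean of one statistic, as in \eqref{eq:eri}, to all bounded statistics of the partitions at once. The marginals of $\pi_\rho$ also depend on $\rho$, so we compare $\pi_\rho$ both with $\pi_\infty$ and with the product $\pi_\rho^\times$ of its own marginals.

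\begin{theorem}\label{thm:tv}
Let $V\ge2$.
\begin{enumerate}[(i)]
\item As $n\to\infty$,
\[
\sup_{\rho>0}\left|\frac{\TV(\pi_\rho,\pi_\infty)}{2\Phi\{s_n/(2\rho)\}-1}-1\right|\longrightarrow0 .
\]
\item The same holds for $\TV(\pi_\rho,\pi^\times_\rho)$, with the supremum over $\rho\ge\rho_0$, for any fixed $\rho_0>0$.
\item There are constants $0<c<c'<\infty$, depending only on $\gamma_1,\dots,\gamma_V$, such that for all $n\ge2$ and $\rho>0$,
\[
c\min(1,s_n/\rho)\le\TV(\pi_\rho,\pi_\infty)\le c'\min(1,s_n/\rho).
\]
\end{enumerate}
\end{theorem}

The restriction in (ii) is needed because every partition collapses to one block as $\rho\to0$. With two views, $s_n=\frac12\sqrt{\gamma_1\gamma_2}\,n\log n$. At $\rho=n$, for instance, the ERI is within $1/n$ of its null value, yet the distance from independence tends to one. This cannot be deduced from \eqref{eq:eri}. The prior of \citet{Giampino}, which mixes identical and independent $\CRP(\gamma)$ partitions, has the same ERI when the first component has weight $1/(\rho+1)$. Its distance from independence is at most $1/(\rho+1)$ for every $n$.

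The threshold also grows with the number of views examined together.

\begin{corollary}\label{cor:subsets}
Let $1\le j<V$ and $n(\log n)^{j/2}\ll\rho\ll n(\log n)^{(j+1)/2}$. The total variation distance from independent CRP partitions tends to $0$ for every set of $j$ views, and to $1$ for every set of $j+1$ views.
\end{corollary}

\subsection{Mutual Information}

For two views, the Kullback--Leibler divergence $\KL(\pi_\rho\,\|\,\pi_\rho^\times)$ is the mutual information between the random partitions $C_1$ and $C_2$. For general $V$ it is their total correlation. Define
\[
\cV(n,\rho)=\vol\Big\{x\in[0,\log n]^V:\sum_vx_v\le\log\rho\Big\}=\frac1{V!}\sum_{j=0}^V(-1)^j\binom Vj(\log\rho-j\log n)_+^V .
\]

\begin{theorem}\label{thm:kl}
Let $V\ge2$. As $\min(n,\rho)\to\infty$ in any manner,
\begin{equation}\label{eq:kl}
\KL(\pi_\rho\,\|\,\pi^\times_\rho)\sim\KL(\pi_\rho\,\|\,\pi_\infty)\sim\frac{\bg}{2}\Big\{\frac n\rho-\log\Big(1+\frac n\rho\Big)\Big\}\,\cV(n,\rho).
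\end{equation}
\end{theorem}

The quantity $\bg\cV(n,\rho)$ is asymptotically the expected number of cells that have weight at least $1/\rho$ and whose components all have weight at least $1/n$. Each such cell contributes the divergence between two centered normal laws with variance ratio $1+n/\rho$. With two views and $1\ll\rho\ll n$, the mutual information per object is asymptotic to $\gamma_1\gamma_2(\log\rho)^2/(4\rho)$. This exceeds the excess ERI in \eqref{eq:eri} by a factor of order $(\log\rho)^2$.

\begin{remark}
Under $\pi_\infty$, $T_n$ has mean zero, and Theorem \ref{thm:kl} together with \eqref{eq:far} below gives $\E_\infty T_n^2\sim V!\,s_n^2$. Thus the variance of $T_n/s_n$ tends to $V!$, although its limit law is standard normal. A calculation based on Fisher information would give the wrong constant in Theorem \ref{thm:tv}.
\end{remark}

\section{Discussion and Extensions}\label{sec:disc}

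Two scales are relevant when choosing $\rho$. By \eqref{eq:eri}, the clustering of a given pair of objects is nearly independent across views once $\rho\gg1$. The partitions of the whole sample are close to independent CRPs only when $\rho\gg n(\log n)^{V/2}$. A hyperprior that is meant to include joint independence should therefore reach the second scale.

Our results concern the law of the partitions. In a multiview mixture, the law of the data given $\C$ does not involve $\rho$. The upper bounds on the distances to $\pi_\infty$ therefore apply to the data for every choice of kernel, but the lower bounds need not. The error terms in our proofs decay slowly, and we make no claim about the numerical accuracy of the limits at moderate $n$. Theorem \ref{thm:meppf} does not cover $\rho\ll s_n$, although Theorems \ref{thm:tv} and \ref{thm:kl} do. The logarithmic factors come from the geometric decay of the Dirichlet process weights, and we leave open the corresponding questions for Pitman--Yor marginals and for the finite approximation of \citet{DD}.

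\appendix
\section*{Supplementary Material}
\section{Proofs and Additional Results}

We write $\ell=\log n$. Constants in $\lesssim$ and $O(\cdot)$ may depend on $V$, on the $\gamma_v$, and on auxiliary parameters that have been fixed, but never on $n$ or $\rho$. Put
\[
b_i=\frac{i}{\rho+i},\qquad a_i=\frac{b_i}{\rho+1},\qquad A_n=\sum_{i=0}^{n-1}a_i\le\frac{n^2}{2\rho^2},\qquad \varphi(x)=x\log x-x+1 .
\]
For probability vectors, $\KL(p\,\|\,p')=\sum_kp'_k\varphi(p_k/p'_k)$, and every term is nonnegative. For $y\ge-1$,
\begin{equation}\label{eq:phi}
\varphi(1+y)=y^2\int_0^1\frac{1-s}{1+sy}\,ds\le\min\{y^2,\ y^2/2+|y|^3,\ |y|^{3/2}\}.
\end{equation}

We use three results on martingale differences $\xi_i$ with conditional variances $v_i$. Rosenthal's inequality states that $\E|\sum\xi_i|^p\lesssim\E(\sum v_i)^{p/2}+\sum\E|\xi_i|^p$ for fixed $p\ge2$ \citep[Theorem 2.12]{HH}. Also $\E|\sum\xi_i|^{3/2}\le2\sum\E|\xi_i|^{3/2}$ \citep{vBE}. Finally, if an array satisfies $\sum v_i\to1$ in probability and $\sum\E\xi_i^4\to0$, then $\sum\xi_i\overset d\to\mathcal N(0,1)$ \citep[Corollary 3.1]{HH}. In that case Markov's inequality also gives $\sum\xi_i^2\to1$ and $\max|\xi_i|\to0$ in probability.

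\subsection{Preliminary Estimates}

The results of this subsection also hold for $V=1$.

\begin{lemma}\label{lem:count}
Let $x_k=(-\log q_{vk_v})_{v\le V}$, $y\ge\log2$ and $R\ge2$.
\begin{enumerate}[(a)]
\item Uniformly over Borel sets $S\subset[0,y]^V$, $\E\#\{k:x_k\in S\}=\bg\,\vol(S)+O(y^{V-1})$. If $S\subset[1,\infty)^V$, the expectation is $O\{\vol(S)\}$.
\item For fixed $\alpha>0$, $\E\sum_k\min\{(Rq_k)^\alpha,(Rq_k)^{-\alpha}\}\lesssim(\log R)^{V-1}$.
\item Let $J_v(y)$ be the least $j$ with $\sum_{l>j}q_{vl}<e^{-y}$. Then $J_v(y)-1$ is Poisson with mean $\gamma_vy$. The remaining mass is $e^{-y-E}$, with $E$ exponential of rate $\gamma_v$. The remaining weights, normalized, are a copy of $(q_{vj})_j$ independent of $J_v(y)$ and the first $J_v(y)$ weights. These first weights include all weights that are at least $e^{-y}$, and an expected number $O(1)$ of others.
\item As $R\to\infty$, $\#\{k:q_k\ge1/R\}/(\log R)^V\to\bg/V!$ in probability.
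\end{enumerate}
\end{lemma}

\begin{proof}
By (F4), the points $-\log q_{vj}$ have intensity $\gamma_v(1-e^{-x})^{\gamma_v-1}$. This function is bounded on $[1,\infty)$ and differs from $\gamma_v$ by a function integrable on $(0,\infty)$. Multiplying over the independent views gives (a). In particular, the expected number of cells with $-\log q_k\in[j,j+1)$ is $O\{(j+1)^{V-1}\}$, and summing over $j$ gives (b).

The negative logarithms of the successive remaining masses form a Poisson process of rate $\gamma_v$. This, the strong Markov property, and (a) with $V=1$ give (c). By (c), the measure $(\log R)^{-1}\sum_j\delta_{-\log q_{vj}/\log R}$, restricted to $[0,1]$, converges weakly in probability to $\gamma_v$ times Lebesgue measure. Evaluating the product of these measures on the unit simplex gives (d).
\end{proof}

\begin{lemma}\label{lem:urn}
Consider one color in a P\'olya urn with total initial mass $\rho\ge1$ and initial proportion $q\in(0,1)$. Let $N_i$ be its count in $i$ draws, $w_i=(\rho q+N_i)/(\rho+i)$ and $Y_i=w_i/q-1$.
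\begin{enumerate}[(a)]
\item $q\,\E Y_i^2=a_i(1-q)$. If $\rho q\ge1$, then $q\,\E Y_i^4\lesssim a_i/(\rho q)$.
\item $q\,\E\varphi(1+Y_i)\le a_i\psi(\rho q)$, where $\psi(x)=\frac12\one_{x\ge1}+C_0\min(x^{1/2},x^{-1/2})$ and $C_0$ is an absolute constant.
\item Let $1\le i\le\infty$ and $\mu=\min(i,\rho)$. For $i=\infty$, interpret $N_i/i$ as its limit, which is $\mathrm{Beta}\{\rho q,\rho(1-q)\}$. For fixed even $p\ge2$ and all $x\ge1$,
\[
\PP\big(|\sqrt{N_i/i}-\sqrt q|>x/\sqrt\mu\big)\lesssim\mu q\,x^{-p}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The identity in (a) is the beta-binomial variance formula. The martingale $w_l$ has increments $d_l(N_{l+1}-N_l-w_l)$, where $d_l=1/(\rho+l+1)$. Their conditional variances are at most $d_l^2w_l$, and their $r$th absolute moments are at most $2qd_l^r$ for $r\ge1$. We have $\sum_{l<i}d_l^2\le b_i/\rho$. For even $p$, Jensen's inequality and the beta moments give $\E w_l^{p/2}\le\E w_\infty^{p/2}\lesssim q(q+1/\rho)^{p/2-1}$. Hence Rosenthal's inequality gives
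\begin{equation}\label{eq:mom}
\E|w_i-q|^p\lesssim(b_i/\rho)^{p/2}q(q+1/\rho)^{p/2-1}+qb_i\rho^{1-p}.
\end{equation}
Taking $p=4$ completes (a).

If $\rho q\ge1$, part (b) follows from (a), the second bound in \eqref{eq:phi}, and the Cauchy--Schwarz inequality. If $\rho q<1$, use the third bound. Since $\sum_{l<i}d_l^{3/2}\le2b_i\rho^{-1/2}$, the von Bahr--Esseen inequality gives $q\,\E|Y_i|^{3/2}\lesssim q^{1/2}b_i\rho^{-1/2}\lesssim a_i(\rho q)^{1/2}$.

For (c), note that $N_i/i-q=(w_i-q)/b_i$ and $\mu/2\le\rho b_i\le\mu$. So \eqref{eq:mom} gives $\E|N_i/i-q|^p\lesssim\mu^{-p/2}q(q+1/\mu)^{p/2-1}$, also in the limit $i=\infty$. On the event in (c), $|N_i/i-q|\ge x\mu^{-1/2}\max(q,1/\mu)^{1/2}$. Markov's inequality finishes the proof.
\end{proof}

Let $\rho\ge1$, and merge the cells into classes by any rule depending on $q$, possibly the trivial one. Let $\Lambda'$ be the likelihood ratio of $\PP_\rho$ to $\PP_\infty$ when $q$ and the $n$ class labels are observed. By (F1), the chain rule and Lemma \ref{lem:urn}, with $k$ ranging over classes,
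\begin{equation}\label{eq:chain}
\E_\infty\varphi(\Lambda')=\sum_{i<n}\E_\rho\sum_kq_k\varphi(w_{ik}/q_k)\le A_n\min\Big\{\E\,\#\text{classes},\ \E\sum_k\psi(\rho q_k)\Big\}.
\end{equation}

\begin{lemma}\label{lem:merge}
Let $\rho\ge1$ and $n,R\ge2$. Let $\Lambda$ be the likelihood ratio with no merging, and let $\Lambda_R$ be the one obtained by merging all cells with $q_k<1/R$ into a class $*$. Then $\E q_*\lesssim(\log R)^{V-1}/R$, and
\[
\E_\infty|\Lambda-\Lambda_R|\lesssim\frac{n^2(\log R)^{V-1}}{R\rho},\qquad \E_\infty\varphi(\Lambda_R)\lesssim\frac{n^2(\log R)^V}{\rho^2}.
\]
Moreover, $\TV(\pi_\rho^\times,\pi_\infty)\lesssim n\sqrt\ell/\rho$.
\end{lemma}

\begin{proof}
The bound on $\E q_*$ follows from Lemma \ref{lem:count}(b). The law with density $\Lambda_R$ is obtained from $\PP_\rho$ by drawing the cells within $*$ once for each object, instead of once for each table. The two constructions can be coupled to agree unless two objects share a table in $*$. That event has probability at most $\binom n2\E q_*/(\rho+1)$, which gives the first displayed bound. The second follows from \eqref{eq:chain} and Lemma \ref{lem:count}(a). For the last claim, apply both bounds to a single view with $R=n$, use Pinsker's inequality $2\TV^2\le\KL$, and sum over the views.
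\end{proof}

\subsection{Proof of Proposition \ref{prop:hard}}

\begin{proof}
Counting perfect matchings in a bipartite graph is \#P-complete \citep{Valiant}. We reduce from this problem by the standard method of polynomial interpolation. Take a bipartite graph with $N\ge1$ vertices on each side and $e$ edges, and integers $d\ge N$ and $z\ge0$.

Form a contingency table whose rows and columns are the vertices of the two sides, with two objects in the cell of each edge. For each vertex $u$, add $d-\deg(u)$ objects to its row (or column), each alone in a new column (or row). Add $z$ more objects, each alone in both views. There are $r=2Nd-e+z$ nonempty cells and $n=r+e$ objects.

A partition $\sigma$ in \eqref{eq:meppf} is determined by the set $S$ of edges whose two objects sit at different tables. It has $r+|S|$ tables, of which $d+\deg_S(u)$ lie in the block of $u$. Hence
\[
\pi_\rho(C_1,C_2)=\frac{\rho^r\gamma_1^{K_1}\gamma_2^{K_2}\{(d-1)!\}^{2N}}{(\rho)^{(n)}(\gamma_1)^{(n)}(\gamma_2)^{(n)}}\sum_{j=0}^e\rho^jZ_j(d)\prod_{v=1}^2(\gamma_v+r+j)^{(e-j)},
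\]
where $Z_j(d)=\sum_{|S|=j}\prod_u(d)^{(\deg_S(u))}$. The products over $v$ are monic polynomials in $z$ of distinct degrees $2(e-j)$. The probabilities for $z=0,\dots,2e$ therefore determine every $Z_j(d)$.

The polynomial $Z_N$ has degree at most $2N$, so its values at $d=N,\dots,3N$ determine $Z_N(-1)$. Now $(-1)^{(j)}$ equals $1$ for $j=0$, $-1$ for $j=1$, and $0$ for $j\ge2$. Thus $Z_N(-1)$ is the number of perfect matchings. All steps use rational arithmetic on numbers of polynomial length.
\end{proof}

\subsection{Proof of Theorem \ref{thm:meppf}}

\begin{proof}
We work under $\PP_\infty$ until the last paragraph, and suppose $t\le t_0$. Let $B=\{k:q_k\ge1/s_n\}$ and $M=|B|$, and merge the other cells into a class $*$. In Steps 1 and 2, labels and sums over $k$ refer to the classes in $B\cup\{*\}$.

\medskip\noindent\emph{Step 1: the score with known weights.}
Lemma \ref{lem:count}(d) gives $\binom n2M/s_n^2\to1$ in probability. Lemma \ref{lem:count}(c), applied to the first view with $y=\log s_n$, gives $1/(s_nq_*)=O_p(1)$. With Lemma \ref{lem:count}(b), this yields
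\[
\kappa:=\sum_k\{(s_nq_k)^{-1}+(s_nq_k)^{-2}\}=O_p(\ell^{V-1}).
\]
Given $q$, the variables $D_i=N_{i,c_{i+1}}/q_{c_{i+1}}-i$, for $0\le i<n$, are martingale differences with conditional variances $\chi_i=\sum_k(N_{ik}-iq_k)^2/q_k$. Define
\[
W=\frac1{s_n}\sum_{i<n}D_i=\frac1{s_n}\Big\{\sum_k\frac1{q_k}\binom{N_{nk}}2-\binom n2\Big\},\qquad
F_{ik}=\frac1{q_k}\sum_{\substack{j,l\le i\\ j\ne l}}(\one_{c_j=k}-q_k)(\one_{c_l=k}-q_k).
\]
Then $2s_nW=\sum_kF_{nk}$. For any set $J$ of classes determined by $q$,
\begin{equation}\label{eq:F}
\E\Big[\Big(\sum_{k\in J}F_{ik}\Big)^2\,\Big|\,q\Big]=2i(i-1)\sum_{k,k'\in J}\frac{(q_k\one_{k=k'}-q_kq_{k'})^2}{q_kq_{k'}}\le2n^2|J|.
\end{equation}
We can write $\chi_i=\sum_kF_{ik}+\sum_{j\le i}(1/q_{c_j}-1)$. Given $q$, the terms of the last sum are independent, with mean $M$ and variance at most $s_n\kappa$. Since $s_n\asymp n\ell^{V/2}$,
\[
\max_{i<n}\E[(\chi_i-iM)^2\mid q]\lesssim n^2(M+1)+ns_n\kappa=O_p(n^2\ell^{3V/2}).
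\]
It follows that $\sum_i\chi_i=\binom n2M+O_p(n^2\ell^{3V/4})=s_n^2\{1+o_p(1)\}$. The binomial fourth moment gives
\[
s_n^{-4}\sum_{i<n}\E[D_i^4\mid q]\le s_n^{-4}\sum_k\Big(\frac{3n^3}{q_k}+\frac{n^2}{q_k^2}\Big)\lesssim\frac{n^2\kappa}{s_n^2}=o_p(1).
\]
Apply the martingale central limit theorem conditionally on $q$, along subsequences on which the above limits for functions of $q$ hold almost surely. We obtain
\begin{equation}\label{eq:clt}
W\overset d\to\mathcal N(0,1),\qquad s_n^{-2}\sum_iD_i^2\overset p\to1,\qquad s_n^{-1}\max_i|D_i|\overset p\to0 .
\end{equation}
Also $\E W^2=\binom n2\E M/s_n^2=O(1)$, so $W$ is uniformly integrable.

\medskip\noindent\emph{Step 2: the likelihood with known weights.}
By (F1), $\Lambda_{s_n}=\prod_{i<n}\{1+t(1-b_i)D_i/s_n\}$. Since $b_i\le t_0n/s_n\to0$, orthogonality gives $\sum_ib_iD_i/s_n\to0$ in $L^2$. By \eqref{eq:clt} and Taylor expansion, $\log\Lambda_{s_n}=tW-t^2/2+o_p(t)$. Define $g_t(z)=(e^{tz-t^2/2}-1)/t$ and $g_0(z)=z$, a continuous function on $[0,t_0]\times\mathbb R$. Then
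\[
X:=(\Lambda_{s_n}-1)/t=g_t(W)+o_p(1).
\]
The integral in \eqref{eq:phi} shows that $\varphi(1+y)/y^2$ is decreasing. Hence, by Lemma \ref{lem:merge},
\[
\E\varphi(1+t_0|X|)\le(t_0/t)^2\,\E\varphi(\Lambda_{s_n})=O(1).
\]
As $\varphi$ is superlinear, $X$ is uniformly integrable. The same lemma gives $\E|\Lambda-\Lambda_{s_n}|\lesssim t/\ell$.

\medskip\noindent\emph{Step 3: the score is nearly a function of the partitions.}
Let $h=e^{\sqrt\ell}$ and
\[
I=\{k\in\mathbb N^V:q_k\ge1/n,\ \max_vq_{vk_v}\le1/h\}.
\]
For large $n$, $I\subset B$. Since $\log s_n=\ell+O(\log\ell)$, Lemma \ref{lem:count}(a) gives $\E|B\setminus I|=O(\ell^{V-1/2})$. By \eqref{eq:F},
\begin{equation}\label{eq:interior}
W=\frac1{2s_n}\sum_{k\in I}F_{nk}+o_p(1).
\end{equation}
In this step we index the counts $n_{vj}$ and $n_k=N_{nk}$ by components and cells. Put $f_{vj}=n_{vj}/n$ and $f_k=\prod_vf_{vk_v}$, and define $\hat I$ like $I$, with $f$ in place of $q$. Let
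\[
F_k(x)=\frac{n_k(n_k-1)}x-2(n-1)n_k+n(n-1)x,\qquad \hat W=\frac1{2s_n}\sum_{k\in\hat I}F_k(f_k).
\]
Then $F_k(q_k)=F_{nk}$. The statistic $\hat W$ does not depend on the numbering of the components, so it is a function of $\C$.

With probability tending to one, all of the following hold.
\begin{enumerate}[(i)]
\item $|f_{vj}-q_{vj}|\le\ell\sqrt{q_{vj}/n}$ whenever $q_{vj}\ge1/n$.
\item $n_{vj}<h$ whenever $q_{vj}<1/n$.
\item No component has $|\log(hq_{vj})|\le h^{-1/4}$, and no cell with $\max_vq_{vk_v}\le1/h$ has $|\log(nq_k)|\le h^{-1/4}$.
\end{enumerate}
Indeed, (i) follows from Chebyshev's inequality and a union bound over an expected number $O(\ell)$ of components. For (ii), the expected total count of the components concerned is $O(1)$, by Lemma \ref{lem:count}(b). For (iii), the expected number of violations is $O(\ell^{V-1}h^{-1/4})$, by the second part of Lemma \ref{lem:count}(a).

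Assume (i)--(iii). Because $V\ge2$, each $k\in I$ satisfies $nq_{vk_v}\ge hnq_k\ge h$ for all $v$. Likewise, each $k\in\hat I$ satisfies $n_{vk_v}\ge h$, and then (i) and (ii) give $nq_{vk_v}\ge h/2$. So $f_{vk_v}/q_{vk_v}=1+O(\ell h^{-1/2})$ on $I\cup\hat I$. By (iii), $I=\hat I$ for large $n$.

For $k\in I$, write $f_k=(1+e_k)q_k$. By (i), $|e_k|\lesssim\ell(hnq_k)^{-1/2}$. A direct calculation gives
\[
F_k(f_k)-F_k(q_k)=\frac{n(n-1)q_ke_k^2-e_kU_k}{1+e_k},\qquad U_k=F_{nk}+2(n-1)(n_k-nq_k).
\]
By \eqref{eq:F} and $nq_k\ge1$, we have $\E[|U_k|\mid q]\lesssim n(nq_k)^{1/2}$. The sum over $I$ of the absolute differences is therefore $O_p(n\ell^{V+1}h^{-1/2})=o_p(s_n)$. With \eqref{eq:interior}, this proves $W-\hat W=o_p(1)$.

\medskip\noindent\emph{Step 4: integrating out the weights.}
We use the following observation. If $Z_n$ is uniformly integrable and $Z_n-\hat Z_n=o_p(1)$ for some functions $\hat Z_n$ of $\C$, then
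\begin{equation}\label{eq:cond}
\E\big|Z_n-\E[Z_n\mid\C]\big|\to0 .
\end{equation}
To see this, let $[z]_A$ be $z$ clipped to $[-A,A]$. The left side is at most $2\E|Z_n-[\hat Z_n]_A|$. Its upper limit is at most $2\sup_n\E|Z_n-[Z_n]_A|$, which tends to zero as $A\to\infty$.

Let $W^\circ$ be defined like $W$, but without merging. Both $\sum_{k\in\mathbb N^V\setminus B}\binom{n_k}2/q_k$ and $\binom{N_{n*}}2/q_*$ have conditional mean $\binom n2q_*$ given $q$. So $\E|W-W^\circ|\le n^2\E q_*/s_n\lesssim1/\ell$. By (F3), the reciprocal weight of a block of size $n_{vj}\ge2$ has posterior mean $(n-1+\gamma_v)/(n_{vj}-1)$. Hence $\E[W^\circ\mid\C]=T_n/s_n$. Applying \eqref{eq:cond} to $W$ gives $\E|W-T_n/s_n|\to0$, which proves the first assertion.

Next, $L:=\pi_\rho(\C)/\pi_\infty(\C)$ equals $\E[\Lambda\mid\C]$. Apply \eqref{eq:cond} to $X=g_t(\hat W)+o_p(1)$, and use $\E|\Lambda-\Lambda_{s_n}|=o(t)$. This gives $\E|(L-1)/t-X|\to0$. Therefore
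\begin{equation}\label{eq:L}
(L-1)/t\ \text{ is uniformly integrable and equals }\ g_t(T_n/s_n)+o_p(1).
\end{equation}
Taking logarithms proves \eqref{eq:lan} under $\pi_\infty$.

Since $L$ is uniformly integrable, events of vanishing $\pi_\infty$-probability have vanishing $\pi_\rho$-probability. So \eqref{eq:lan} also holds under $\pi_\rho$. Finally, along a subsequence with $t\to t_*$, and for bounded continuous $f$,
\[
\E_\rho f(T_n/s_n)=\E_\infty Lf(T_n/s_n)\to\E\,e^{t_*Z-t_*^2/2}f(Z)=\E f(Z+t_*),\qquad Z\sim\mathcal N(0,1).
\]
This proves the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tv} and Corollary \ref{cor:subsets}}

\begin{proof}
For (i) and (ii), it suffices to treat sequences along which $t=s_n/\rho$ and $\rho$ both converge in $[0,\infty]$.

Suppose $t\to t_*<\infty$. By \eqref{eq:L},
\[
\TV(\pi_\rho,\pi_\infty)/t=\E_\infty|L-1|/(2t)\to\tfrac12\E|g_{t_*}(Z)|>0.
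\]
The quantity $\{2\Phi(t/2)-1\}/t=\frac12\E|g_t(Z)|$ has the same limit. Lemma \ref{lem:merge} gives $\TV(\pi^\times_\rho,\pi_\infty)=o(t)$. This proves (i) and (ii) uniformly over bounded ranges of $t$.

Now let $t\to\infty$. We must show that the distances tend to one. For fixed $\rho$ they are nondecreasing in $n$, because all three laws are consistent under restriction. If $\rho\to\infty$, fix $t_0$ and let $n'$ be the least integer with $s_{n'}\ge t_0\rho$. Then $n'\to\infty$, $s_{n'}/\rho\to t_0$, and eventually $n'\le n$. The previous case bounds the lower limits by $2\Phi(t_0/2)-1$, and $t_0$ is arbitrary.

Suppose instead that $\rho\to\rho_*<\infty$. For a fixed number of objects, the distances are continuous in $\rho\in[0,\infty)$, where $\pi_0$ puts all objects in one block. By monotonicity, it suffices to show that the corresponding laws on partitions of $\mathbb N$ are singular at $\rho_*$. This is clear if $\rho_*=0$, which arises only in (i).

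For $\rho_*>0$, consider the $V$ blocks containing object $1$. Under $\pi_\infty$ or $\pi_{\rho_*}^\times$, the limiting frequency of their intersection is almost surely the product of their limiting frequencies. Under $\PP_{\rho_*}$, fix a cell $k$ and split each view into component $k_v$ and its complement. Given $q$, the resulting $2^V$ limiting frequencies have a Dirichlet density. The product identity is a nontrivial polynomial equation in them, so it has probability zero. A union over $k$ proves singularity.

Part (iii) follows from (i) for all sufficiently large $n$. For the remaining finitely many $n$, use
\[
\frac{1-\prod_v(1+\gamma_v)^{-1}}{\rho+1}\le\TV(\pi_\rho,\pi_\infty)\le\binom n2\frac1{\rho+1}.
\]
The lower bound comes from the event that objects $1$ and $2$ are together in every view. The upper bound is a union bound on the event that two objects share a table.

Any subset of the views is itself a PCDP. Corollary \ref{cor:subsets} thus follows from (iii) for two or more views, and from Lemma \ref{lem:merge} for one view.
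\end{proof}

\subsection{Proof of Theorem \ref{thm:kl}}

\begin{proof}
Let $m=\min(n,\rho)$, $\cV=\cV(n,\rho)$ and $\cD=\KL(\pi_\rho\,\|\,\pi_\infty)$. Let $\cD_v$ be the corresponding divergence for view $v$ alone, so that
\[
\KL(\pi_\rho\,\|\,\pi^\times_\rho)=\cD-\sum_v\cD_v .
\]
Comparison with an integral gives $A_n\sim n/\rho-\log(1+n/\rho)$ as $m\to\infty$. We must therefore show that $\cD\sim A_n\bg\cV/2$ and $\cD_v=o(A_n\cV)$.

\medskip\noindent\emph{Step 1: reduction to $\rho\le n^{3V+6}$.}
Suppose $\rho\ge n^{3V+6}$, and divide \eqref{eq:meppf} by $\pi_\infty(\C)$. If $\sigma$ has $n-j$ tables, then $\pi^{\CRP}(C_v/\sigma\mid\gamma_v)/\pi^{\CRP}(C_v\mid\gamma_v)\le(n+\gamma_v)^j$. The number $j$ is a sum of independent Bernoulli variables with means $b_i$, so it takes a given value $j$ with probability at most $(n^2/\rho)^j$. The terms with $j\ge2$ thus total $O(n^{2V+4}/\rho^2)$. The terms with $j\le1$ total
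\[
\Big[1+\frac1\rho\Big\{T_n+\binom n2\Big\}\Big]\prod_{i<n}(1-b_i).
\]
Since $|T_n|\lesssim n^{V+2}$, we get $\pi_\rho/\pi_\infty=1+T_n/\rho+O(n^{2V+4}/\rho^2)$ uniformly in $\C$. Expanding $\varphi$ gives
\begin{equation}\label{eq:far}
\rho^2\cD=\tfrac12\E_\infty T_n^2+O(1)\qquad(\rho\ge n^{3V+6}).
\end{equation}
The same argument applies to each $\cD_v$. On this range, $\rho^2A_n\cV\sim n^2\ell^V/2$ uniformly. The claims on the whole range therefore follow from the claims at $\rho=n^{3V+6}$.

From now on, $m\le\rho\le m^{3V+6}$. The cube $[0,\log n]^V$ in the definition of $\cV$ can be replaced by $[0,\log m]^V$, and $\cV\asymp(\log m)^V$. By \eqref{eq:chain} and Lemma \ref{lem:count}(a,b),
\begin{equation}\label{eq:complete}
\cD\le\E_\infty\varphi(\Lambda)\le A_n\Big[\frac{\bg(\log\rho)^V}{2\cdot V!}+O\{(\log\rho)^{V-1}\}\Big].
\end{equation}
The one-view version gives $\cD_v\lesssim A_n\log m=o(A_n\cV)$. It remains to estimate $\cD$. Fix $\eta\in(0,1/10)$.

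\medskip\noindent\emph{Step 2: upper bound.}
We show that
\begin{equation}\label{eq:upper}
\cD\le\{(1+\eta)^V+o(1)\}A_n\bg\cV/2 .
\end{equation}
If $\rho\le n^{1+\eta}$, this follows from \eqref{eq:complete}, since $\log\rho\le(1+\eta)\log m$ and $\cV\ge(\log m)^V/V!$.

Suppose $\rho>n^{1+\eta}$, so that $A_n\asymp n^2/\rho^2$. Put $y=(1+\eta)\ell$. In each view, merge the components after $J_v(y)$ into a single \emph{residual} component. Call a resulting class of cells residual if it has a residual coordinate. Let $\cG$ consist of the $J_v(y)$, the first $J_v(y)$ weights in each view, and the $n$ class labels.

By Lemma \ref{lem:count}(c), the expected number of classes having a coordinate of weight less than $e^{-y}$ is $O(\ell^{V-1})$. These include all residual classes. The other classes are cells with $x_k\in[0,y]^V$. Since $\psi$ is bounded, \eqref{eq:chain} and Lemma \ref{lem:count}(a,b) bound the divergence between the two laws of $\cG$ by
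\[
A_n\Big[\frac\bg2\vol\Big\{x\in[0,y]^V:\sum_vx_v\le\log\rho\Big\}+O(\ell^{V-1})\Big]\le A_n\Big\{\frac\bg2(1+\eta)^V\cV+O(\ell^{V-1})\Big\}.
\]

Let $C_v^*$ be the restriction of $C_v$ to the objects that are residual in view $v$. Then $\C$ is determined by $\cG$ and $(C_v^*)_v$. By the chain rule, it remains to show that the conditional divergence $\cD_*$ of $(C_v^*)_v$ given $\cG$ has $\PP_\rho$-expectation $O(A_n\ell^{V-1})$.

Let $n_*$ be the number of objects in residual classes. By Lemma \ref{lem:count}(c), under $\PP_\infty$ the $C_v^*$ are conditionally independent $\CRP(\gamma_v)$ partitions. Each possible outcome thus has probability at least $\exp[-O\{n_*\log(n_*+2)\}]$. In particular, $\cD_*\lesssim n\ell$ always. Under $\PP_\rho$, the conditional law is the same if we also condition on these $n_*$ objects sitting alone. By (F2), the total variation distance between the two conditional laws is at most $\sum_k\binom{N_{nk}}2/(\rho q_k+1)$, summed over residual classes.

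Fix an integer $r$. On $\{n_*\le r\}$, the null probabilities are bounded below, so the chi-squared divergence is at most a constant times the squared total variation. Since it dominates $\cD_*$, the Cauchy--Schwarz inequality gives
\[
\cD_*\one_{n_*\le r}\lesssim\sum_{k\text{ residual}}\binom{N_{nk}}2\frac1{(\rho q_k+1)^2}.
\]
We have $\E_\rho[\binom{N_{nk}}2\mid q]=\binom n2q_k(\rho q_k+1)/(\rho+1)$. Each residual class therefore contributes at most $n^2/\rho^2$ in conditional expectation, and $\E_\rho\cD_*\one_{n_*\le r}\lesssim A_n\ell^{V-1}$.

The total weight $q_{\rm res}$ of the residual classes is at most $Vn^{-1-\eta}$. The $r$th factorial moment of the beta-binomial law gives
\[
\PP_\rho(n_*>r\mid q)\le\prod_{j<r}\frac{n(\rho q_{\rm res}+j)}{\rho+j}\le\{(V+r)n^{-\eta}\}^r .
\]
Choose $r$ with $\eta r\ge2(3V+6)+2$. Then $\E_\rho\cD_*\one_{n_*>r}=o(\rho^{-2})$, which proves \eqref{eq:upper}.

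\medskip\noindent\emph{Step 3: comparison of the predictive distributions.}
Let $\C^{(i)}$ be the restriction of $\C$ to $[i]$. By the chain rule, $\cD=\sum_{i<n}\cD^{(i)}$, where $\cD^{(i)}$ is the $\PP_\rho$-expected divergence between the two conditional laws of $\C^{(i+1)}$ given $\C^{(i)}$. Fix $i$ with $\eta n\le i<n$. All estimates below are uniform in $i$. We call a quantity \emph{negligible} if it is $O(m^{-A})$ for every $A$. Since $a_i\ge(\rho+1)^{-2}$, a negligible quantity times any fixed power of $\rho$ is $o(a_i)$.

Let $\hat q_{vj}$ be the number of the first $i$ objects in component $(v,j)$, divided by $i+\gamma_v$. A cell $k$ whose components are all occupied corresponds to a $V$-tuple of blocks of $\C^{(i)}$. The conditional probability that object $i+1$ joins these blocks is
\[
\hat q_k=\prod_v\hat q_{vk_v}\ \text{ under }\PP_\infty,\qquad p_k=\frac{N_{ik}+\rho\bar q_k}{\rho+i}\ \text{ under }\PP_\rho .
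\]
Here $\bar q_k$ is the $\PP_\rho$-conditional mean, given $\C^{(i)}$, of the product of the weights of these blocks. By (F3), $\hat q_k$ is the corresponding mean under $\PP_\infty$.

Put $u=m^{\eta-1/2}$ and
\[
\cE=\big\{|\hat q_{vj}^{1/2}-q_{vj}^{1/2}|\le u\text{ for all }v,j\big\},\qquad \beta=\PP_\rho(\cE^c\mid\C^{(i)})+\PP_\infty(\cE^c\mid\C^{(i)}).
\]
Apply Lemma \ref{lem:urn}(c) to each component, with $\eta m\le\mu\le m$ and deviation $u/2$, and sum over $j$. Replacing the denominator $i$ by $i+\gamma_v$ changes the square roots by $O(1/i)$. We get $\PP_\rho(\cE^c)\lesssim m^{1-p\eta}$ for every even $p$.

The same bound holds for $\PP_\infty(\cE^c\mid\C^{(i)})$, uniformly in $\C^{(i)}$. For this, use (F3) and the beta case of Lemma \ref{lem:urn}(c), with total mass $i+\gamma_v\ge\eta m$. Apply it to the weight of each block, and to the total unoccupied weight, whose mean is $\gamma_v/(i+\gamma_v)=o(u^2)$. Thus $\PP_\rho(\cE^c)$ and $\E_\rho\beta^2$ are negligible.

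Let $\delta$ be the total variation distance between the two conditional laws of $(q,c_1,\dots,c_i)$ given $\C^{(i)}$. Pinsker's inequality, the chain rule and \eqref{eq:complete} give
\begin{equation}\label{eq:delta}
\E_\rho\delta^2\le\min\{1,\E_\infty\varphi(\Lambda)\}\lesssim\min(1,n^2/\rho^2)(\log m)^V\lesssim b_i^2(\log m)^V .
\end{equation}

Consider the set of cells
\[
G=\{k:q_k\ge m^\eta/\rho,\ \ m^{4\eta-1}\le q_{vk_v}\le m^{-4\eta}\text{ for all }v\}.
\]
On $\cE$, all components of each $k\in G$ are occupied. If $k\in G$ and numbers $z_v\ge0$ satisfy $|z_v^{1/2}-q_{vk_v}^{1/2}|\le2u$, then
\begin{equation}\label{eq:perturb}
\Big|\prod_vz_v-q_k\Big|\lesssim q_ku\max_vq_{vk_v}^{-1/2}\le m^{-\eta}\min\{q_k,(q_k/m)^{1/2}\}.
\end{equation}
The last bound uses $q_k/q_{vk_v}\le m^{-4\eta}$, which holds because $V\ge2$.

Fix an outcome in $\cE$ and a cell $k\in G$. Inequality \eqref{eq:perturb} applies with $z_v=\hat q_{vk_v}$. It also applies to the weights of the same blocks in any other outcome in $\cE$ with the same $\C^{(i)}$. On all these outcomes, the product of the block weights therefore differs from $\hat q_k$ by $O\{m^{-\eta}(q_k/m)^{1/2}\}$. Outside $\cE$ it differs by at most one. Integrating this difference against the two conditional laws gives
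\[
|\bar q_k-\hat q_k|\lesssim\delta\,m^{-\eta}(q_k/m)^{1/2}+\beta .
\]
Set $Y_k=w_{ik}/q_k-1$. Then, on $\cE$ and for $k\in G$,
\[
p_k-\hat q_k=q_kY_k+\Delta_k,\qquad \Delta_k=b_i(q_k-\hat q_k)+(1-b_i)(\bar q_k-\hat q_k),
\]
and $\Delta_k^2/q_k\lesssim(b_i^2+\delta^2)m^{-1-2\eta}+\rho\beta^2$.

We always have $|G|\le\rho$. Also $|G|\le\prod_vJ_v(\log m)$, so Poisson tail bounds show that $\PP(|G|>m^\eta)$ is negligible. Using \eqref{eq:delta} and $b_i/m\le1/\rho$, we conclude that
\begin{equation}\label{eq:error}
\E_\rho\Big[\one_\cE\sum_{k\in G}\frac{\Delta_k^2}{q_k}\Big]\lesssim b_i^2m^{-1-\eta}(\log m)^V+o(a_i)=o(a_i).
\end{equation}

\medskip\noindent\emph{Step 4: lower bound.}
For all $x\ge0$ and real $z$, $\varphi(x)\ge(x-1)z-(e^z-1-z)$. Apply this with $x=p_k/\hat q_k$ and $z=\tilde Y_k:=Y_k\one_{|Y_k|\le\eta}$. On $\cE$, \eqref{eq:perturb} gives $\hat q_k/q_k=1+O(m^{-\eta})$ for $k\in G$. So, for large $m$,
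\[
\hat q_k\varphi(p_k/\hat q_k)\ge q_k\tilde Y_k^2-|\Delta_k\tilde Y_k|-\big(\tfrac12+\eta\big)q_k\tilde Y_k^2\ge\big(\tfrac12-2\eta\big)q_k\tilde Y_k^2-\frac{\Delta_k^2}{4\eta q_k}.
\]
By Lemma \ref{lem:urn}(a), uniformly over $k\in G$,
\[
\E_\rho[q_k\tilde Y_k^2\mid q]\ge q_k\E_\rho[Y_k^2-\eta^{-2}Y_k^4\mid q]\ge a_i\{1-O(m^{-\eta})\}.
\]
All terms of the predictive divergence are nonnegative, so we may keep only the cells in $G$ and the event $\cE$. Since $\sum_kq_k\tilde Y_k^2\le1$, removing $\one_\cE$ from the main term costs a negligible amount. With \eqref{eq:error}, we obtain
\[
\cD^{(i)}\ge a_i\big[\{\tfrac12-2\eta-o(1)\}\,\E|G|-o(1)\big].
\]
The region defining $G$ is obtained from the region defining $\cV$ by removing $2V+1$ slabs of width at most $4\eta\log m$. By Lemma \ref{lem:count}(a), $\E|G|\ge\{1-C_V\eta-o(1)\}\bg\cV$, where $C_V$ depends only on $V$. Since $a_i$ is increasing, $\sum_{\eta n\le i<n}a_i\ge(1-2\eta)A_n$ for large $n$. Hence
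\[
\liminf\frac{\cD}{A_n\bg\cV}\ge\big(\tfrac12-2\eta\big)(1-2\eta)(1-C_V\eta).
\]
Letting $\eta\to0$ here and in \eqref{eq:upper} completes the proof.
\end{proof}

\end{document}
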